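\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\VaR}{\operatorname{VaR}}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\calD}{\mathcal D}
\newcommand{\calG}{\mathcal G}
\newcommand{\ba}{\bar\alpha}

\title{Minimax Rates for Bayesian Risk-Averse Q-Learning\\ with Streaming Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast Bayesian risk-averse Q-learning approaches its target when real-world transitions arrive as a stream. Wang and Zhou proved almost sure convergence to a data-conditional optimal Q-function, without a rate. We determine the rate. Suppose that by stage $t/4$ every state-action pair has either been observed $n$ times or been abandoned by the stream, and that the abandoned pairs involve $d$ of the $S$ states. With effective horizon $H$, a uniform prior, suitable learning rates, and VaR or CVaR at a fixed level, the error at stage $t$ is
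\[
\widetilde O\Big(\sqrt{H^3(1+d)/n}+H^2S/n+H^2/t\Big).
\]
We prove that, below the trivial error $H$, no estimator can improve either of the first two terms. The algorithm is therefore minimax optimal up to logarithms once $t\ge\sqrt{Hn}$. The factor $1+d$ is caused by adaptive data collection and disappears for a schedule fixed in advance. We also show that almost sure convergence needs neither square-summable learning rates nor a stream that is independent of the learner.
\end{abstract}

\section{Introduction}

A Markov decision process (MDP) used to train a reinforcement learning (RL) agent is usually fitted to limited data, so its optimal policy may perform poorly in the real environment. Bayesian risk optimization \cite{WZZ} guards against this by applying a risk functional to the posterior law of the objective. Its sequential version is the Bayesian risk MDP (BRMDP) of \cite{LRZ}. Wang and Zhou \cite{WZ} formulated an infinite-horizon BRMDP and proposed a Q-learning algorithm that updates the posterior as observations arrive. The stream need not explore every state-action pair. The target is thus a random function $Q^{\omega,*}$, which uses the true transition law at pairs observed infinitely often and remains risk-averse at the others.

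The main theorem of \cite{WZ} (Theorem 4.4 there) states that the iterates converge almost surely to $Q^{\omega,*}$. It assumes that the stream does not depend on the learner, and that the learning rates satisfy $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$. It does not say how many observations or updates a given accuracy requires.

Related results mostly concern the exact solution of a BRMDP. Write $S$ for the number of states, $H$ for the effective horizon, and $n$ for the number of observations per pair. Theorem 2.3 of \cite{WZ} bounds the distance to the true value function by $O(H^2S^{3/2}n^{-1/3})$. Asymptotic normality of this difference was proved for CVaR in \cite{WZ25} and for quantiles in \cite{SWZ}. For the VaR Bellman operator, \cite{Lobo} bounded the loss relative to the percentile criterion under a fixed posterior. The closest algorithmic work is \cite{HHL}, which allows general coherent risk measures, explores $\varepsilon$-greedily, and runs value iteration to a tolerance at each stage. In our setting its value bound (Theorem 2 there) is $H^2$ times a risk of the $\ell_1$ error of a transition row. This is of order $H^2\sqrt{S/n}$ when the rows are spread over all states. To our knowledge, none of these works gives a rate or a lower bound for $Q^{\omega,*}$ when the stream abandons some pairs.

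In risk-neutral RL with a generative model, the minimax error is $\sqrt{H^3/n}$ up to logarithms \cite{AMK}. The proof uses a law of total variance \cite{LH,AMK} for the linear operator that evaluates a policy. That argument does not apply directly here, because the operator at an abandoned pair stays nonlinear, and for VaR it is neither convex nor concave. We use a pointwise form of the same idea, in which two quadratic transforms of a reference Q-function serve as upper and lower barriers. We combine the barriers with the order-based treatment of stochastic approximation in \cite{Wain}, and with a covering argument modeled on the absorbing-state construction of \cite{AKY}. Adaptively collected data were studied for risk-neutral policy evaluation in \cite{Madhow}. Our lower bound borrows from adaptive data analysis \cite{Dwork,Elder} the idea of a query that is correlated with the sampling error in a way the estimator cannot detect.

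In summary, we prove a finite-time bound for the algorithm of \cite{WZ}, together with almost sure convergence under weaker assumptions (Theorem~\ref{thm:main}). We then prove a matching lower bound for all estimators (Theorem~\ref{thm:lower}). The two bounds show that the data-conditional target is harder to learn than the ordinary optimal Q-function, and they identify the extra cost up to logarithms.

\section{Preliminary and Problem Statement}

\subsection{Standard Reinforcement Learning}

The real environment has $S$ states, $A$ actions, a discount factor $\gamma\in(0,1)$, and a known reward function scaled so that $|r(s,a,s')|\le1$. Put $H=1/(1-\gamma)$. Each pair $z=(s,a)$ has an unknown transition law $p^c_z$. For a Q-function $Q$, define $w^Q_z\in\mathbb R^S$ by
\[
w^Q_z(s')=r(z,s')+\gamma\max_{a'}Q(s',a').
\]
The true optimal Q-function $Q^{c,*}$ is the solution of $Q(z)=p^c_z\cdot w^Q_z$. Functions of vectors and inequalities between vectors are entrywise. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

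\subsection{BRMDP with VaR and CVaR}

Each pair has a Dirichlet prior with parameter $\phi^0_z\ge1$, as in \cite{WZ}. Let $\Phi=\max_z\|\phi^0_z\|_1$, so that $\Phi=S$ for the uniform prior. We identify a Dirichlet law with its parameter. Fix $\alpha\in(0,1)$ and put $\ba=\min\{\alpha,1-\alpha\}$. The risk functional $\rho$ is one of
\[
\VaR_\alpha(X)=\inf\{x:\Prb(X\le x)\ge\alpha\},\qquad
\CVaR_\alpha(X)=\frac1\alpha\int_0^\alpha\VaR_\beta(X)\,d\beta .
\]
For a family $\phi=(\phi_z)$ of Dirichlet laws or point masses, set
\[
R^\phi_z(w)=\rho_{p\sim\phi_z}(p\cdot w),\qquad \mathcal T^\phi Q(z)=R^\phi_z(w^Q_z).
\]
The map $R^\phi_z$ is monotone and positively homogeneous, and it commutes with adding a constant. Hence $\mathcal T^\phi$ is a $\gamma$-contraction in $\|\cdot\|_\infty$, and its fixed point satisfies $\|Q^{\phi,*}\|_\infty\le H$.

\subsection{Streaming Data}

A finite, possibly empty, batch of transitions arrives at each stage $t=1,2,\dots$. We use the usual tape model \cite{Madhow}. Each pair $z$ has its own independent i.i.d.\ sequence with law $p^c_z$, and the $j$th observation of $z$ reveals the $j$th term. An \emph{observation rule} chooses the pairs one at a time and decides when a batch ends. It may use all earlier observations, the learner's earlier iterates, and independent randomness. This covers every behavior policy, including one that is greedy for the current iterate.

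Let $O_z(t)$ be the number of observations of $z$ through stage $t$, and let $\phi^t$ be the resulting posterior. For a failure probability $\delta\in(0,1)$ and integers $n\ge1$ and $0\le d\le S$, define
\[
L_d=(1+d)\log(2SAH)+\log\frac1\delta+\log^2\frac1\ba,\qquad
\varepsilon_d(n)=\sqrt{\frac{H^3L_d}{n}}+\frac{H^2\Phi}{n}.
\]
Our first result sharpens Theorem 2.3 of \cite{WZ}. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:model}
With probability at least $1-\delta$, we have $\|Q^{\phi^t,*}-Q^{c,*}\|_\infty\le C\varepsilon_0(n)$ at every stage $t$ with $\min_zO_z(t)\ge n$.
\end{theorem}

\section{Estimator for Bellman Operator}

We recall the Monte Carlo estimator of \cite{WZ}. Draw $p_1,\dots,p_N$ independently from $\phi_z$, and let $X_{(1)}\le\dots\le X_{(N)}$ be the ordered values of $p_i\cdot w$. With $K=\lceil N\alpha\rceil$, set
\begin{equation}\label{eq:est}
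\widehat R_z(w)=X_{(K)}\quad\text{for VaR},\qquad
\widehat R_z(w)=\frac1K\sum_{j=1}^KX_{(j)}\quad\text{for CVaR}.
\end{equation}
For every outcome of the draws, $\widehat R_z$ is monotone and commutes with adding a constant. In particular, all iterates of Algorithm~\ref{alg} lie in $[-H,H]$. The sample size changes once per stage, as specified in the text of \cite[Section 3.1]{WZ}.

\begin{algorithm}[ht]
\caption{Multi-stage Bayesian risk-averse Q-learning \cite{WZ}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} deterministic update counts $m(t)\ge1$ and rates $\lambda_k\in[0,1]$; a minimal sample size $N_0\ge1$.
\STATE Set $Q\gets0$, $k\gets0$, and $N_z(0)\gets N_0$ for all $z$.
\FOR{$t=1,2,\dots$}
\STATE Receive a batch and compute $\phi^t$.
\STATE Set $N_z(t)\gets\max\{N_z(t-1)-1,N_0\}$ if $z$ is in the batch, and $N_z(t)\gets N_z(t-1)+1$ otherwise.
\FOR{$m(t)$ repetitions}
\STATE Set $k\gets k+1$. For each $z$, form \eqref{eq:est} from $N_z(t)$ fresh draws from $\phi^t_z$.
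\STATE Set $Q(z)\gets(1-\lambda_k)Q(z)+\lambda_k\widehat R_z(w^Q_z)$ simultaneously for all $z$.
\ENDFOR
\STATE Set $Q_t\gets Q$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

At most $O_z(t)$ of the first $t$ batches contain $z$, so $N_z(t)\ge t-2O_z(t)$. Therefore
\begin{equation}\label{eq:size}
(\|\phi^t_z\|_1+1)N_z(t)\ge O_z(t)+N_z(t)\ge t/2 .
\end{equation}
This inequality makes the simulation noise decay at every pair, whatever the stream does.

\section{Convergence Analysis}

\begin{definition}\textbf{(Data-conditional optimal Q-function \cite{WZ})}
Given the whole stream $\omega$, let $\phi^\omega_z$ be the point mass at $p^c_z$ if $z$ is observed infinitely often, and the final Dirichlet posterior of $z$ otherwise. Set $Q^{\omega,*}=Q^{\phi^\omega,*}$.
\end{definition}

The target depends on future data. A rarely observed pair is harmless if it is never observed again, but it can move the target substantially if the stream returns to it. A finite-time bound has to distinguish these cases.

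\begin{definition}\textbf{(Settled stream)}
The stream is \emph{$(n,d)$-settled at stage $u$} if the pairs with $O_z(u)<n$ involve at most $d$ states and are never observed after stage $u$. We call these pairs \emph{abandoned}.
\end{definition}

This definition excludes no stream. If $d$ is the number of states with a finitely observed action, then for every $n$ the stream is $(n,d)$-settled at all sufficiently late stages. If every pair has $n$ observations, the stream is $(n,0)$-settled regardless of its future.

We first quantify the convergence of the posterior model and the accuracy of the estimator. These results are the finite-sample counterparts of Proposition 4.2 and Theorem 4.3 of \cite{WZ}.

\begin{proposition}\label{prop:post}\textbf{(Rate for $Q^{\phi^t,*}$)}
Fix $n,d,u$. With probability at least $1-\delta$, if the stream is $(n,d)$-settled at stage $u$, then
$\sup_{t\ge u}\|Q^{\phi^t,*}-Q^{\omega,*}\|_\infty\le C\varepsilon_d(n)$.
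\end{proposition}

\begin{theorem}\label{thm:est}\textbf{(Bias and noise of the Bellman estimator)}
Let $\phi_z\ge1$ be a Dirichlet law with mean $\bar p$, let $w\in\mathbb R^S$, and let $\tau$ be the standard deviation of $p\cdot w$ under $\phi_z$. Write $R=R^\phi_z(w)$ and $\widehat R=\widehat R_z(w)$. For every $N\ge1$:
\begin{enumerate}
\item[(a)] $|R-\bar p\cdot w|+|\E\widehat R-\bar p\cdot w|\le C\tau\log(1/\ba)$;
\item[(b)] $|\E\widehat R-R|\le C\tau/(\ba^2N)$;
\item[(c)] $\|\widehat R-\E\widehat R\|_{\psi_1}\le C\tau/\sqrt{\ba N}$, where $\|X\|_{\psi_1}=\inf\{x>0:\E e^{|X|/x}\le2\}$.
\end{enumerate}
\end{theorem}

We can now state the main result.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} with VaR or CVaR under any observation rule.
\begin{enumerate}
\item Fix $n,d,\delta$ and stages $u\ge1$ and $t>2u$. Let $\Lambda$ and $\bar\lambda$ be the sum and the maximum of the learning rates used in stages $2u+1,\dots,t$, and put $L'=\log(2SA(1+\Lambda)/\delta)$. With probability at least $1-\delta$, if the stream is $(n,d)$-settled at stage $u$, then
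\begin{equation}\label{eq:main}
\|Q_t-Q^{\omega,*}\|_\infty\le C\left[\sqrt{\frac{H^3L_d}{n}}+\frac{H^2\Phi}{n}
+\frac{H^{3/2}}{\ba^3}\Big(L'\sqrt{\bar\lambda/u}+\frac1u\Big)+He^{-\Lambda/H}\right].
\end{equation}
If the pairs in every batch are fixed in advance, $L_d$ may be replaced by $L_0$.
\item If $\sum_k\lambda_k=\infty$, then $\|Q_t-Q^{\omega,*}\|_\infty\to0$ almost surely.
\end{enumerate}
\end{theorem}

Part 2 contains Theorem 4.4 of \cite{WZ} and also covers constant learning rates. Its condition is necessary. With one state and reward $1$, the error after $k$ updates is $H\prod_{j\le k}(1-\lambda_j/H)$, which tends to zero only if $\sum_j\lambda_j=\infty$.

\begin{corollary}\label{cor}
Let $m(\cdot)\equiv1$, $\lambda_k=\min\{1,2H\log(ek)/k\}$ and $t=4u$. With probability at least $1-\delta$, if the stream is $(n,d)$-settled at stage $u$, then
\[
\|Q_t-Q^{\omega,*}\|_\infty\le C\left[\sqrt{\frac{H^3L_d}{n}}+\frac{H^2\Phi}{n}+\frac{H^2\log^{3/2}(SAt/\delta)}{\ba^3\,t}\right].
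\]
\end{corollary}

These learning rates use neither $n$ nor $d$. For fixed $\alpha$, the last term is at most the first, up to logarithms, once $t\ge\sqrt{Hn}$.

\section{Lower Bound}

\subsection{Hard examples}

In both examples the prior is uniform. \emph{Leaves} and \emph{sinks} are states that are absorbing under every action. The reward is $1$ for a transition from a leaf to itself and $0$ for every other transition. The batches of stages $2,\dots,t$ are empty.

\textbf{Example 1: Adaptive Abandonment.}
There are a hub $o$ and $2J$ leaves $(i,j)$, with $1\le i\le J$ and $j\in\{-1,1\}$. All other states are sinks. Fix $b\in\{-1,1\}^J$ and $\epsilon\in(0,1/4]$. At the hub, action $a_1$ stays at $o$ with probability $\gamma$ and moves to leaf $(i,j)$ with probability $(1+\epsilon jb_i)/(2JH)$. Every other action at the hub leads to a fixed sink.

In stage 1 the rule observes $(o,a_1)$ exactly $n$ times and then selects $\sigma\in\{-1,1\}^J$. No pair at a leaf $(i,-\sigma_i)$ is ever observed. Every pair at any other state is observed $n$ times in stage 1 and once in each stage after $t$. An abandoned leaf has a low risk-averse value, so the rule decides which direction of $p^c_{o,a_1}$ matters after it has seen the data.

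\textbf{Example 2: Unknown Continuation.}
There are one leaf and $S-1$ sinks. Two rules both observe every pair $n$ times in stage 1. In each stage after $t$, the first rule observes every pair, and the second observes only the pairs at sinks. The prior at the leaf disappears from the first target but remains in the second.

\subsection{Results}

\begin{theorem}\label{thm:lower}
Let $S\ge12$, $A\ge1$, $\gamma\ge1/2$ and $\alpha\le1/2$, let $\rho$ be VaR or CVaR, and let the prior be uniform. Fix $n\ge1$, $0\le d\le S$ and $1\le u\le t$. Let $\widehat Q$ be any possibly randomized estimator based on the reward function and the observations through stage $t$. Then there are an MDP and an observation rule, whose stream is always $(n,d)$-settled at stage $u$, such that
\[
\Prb\left(\|\widehat Q-Q^{\omega,*}\|_\infty\ge c\min\Big\{H,\ \sqrt{\frac{H^3(1+d)}n}+\frac{H^2S}n\Big\}\right)\ge\frac1{16}.
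\]
\end{theorem}

The error of Algorithm~\ref{alg} never exceeds $2H$. Thus, for fixed $\alpha$ and $t\ge\sqrt{Hn}$, Corollary~\ref{cor} and Theorem~\ref{thm:lower} match up to logarithms, jointly in $n$, $d$, $S$ and $H$, with no minimum sample size. Comparing with the last sentence of Theorem~\ref{thm:main}.1 shows that, for large $n$, adaptive abandonment multiplies the minimax error by $\sqrt{1+d}$, up to logarithms.

\section{Conclusion and Limitation}

We determined, up to logarithms, the minimax rate for learning the data-conditional optimal Q-function, and showed that Bayesian risk-averse Q-learning attains it. The guarantees hold even when the learner influences the stream, and almost sure convergence requires only $\sum_k\lambda_k=\infty$.

Several questions remain. We do not claim that the simulation term $H^2/t$ or the powers of $\ba$ are optimal. The lower bound involving $d$ uses a rule that chooses pairs freely and is tailored to the true MDP, so narrower classes of behavior policies may admit better rates. The proofs also use log-concavity of the posterior, and do not cover Dirichlet parameters below one.

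\appendix

\section{Dirichlet Posterior and Log-Concavity}

The parameter $\phi^t_z$ is $\phi^0_z$ plus the vector of observed transition counts. If $p\sim\phi_z$ has mean $\bar p=\phi_z/\|\phi_z\|_1$, then
\begin{equation}\label{eq:var}
\Var(p\cdot w)=\frac{\Var_{\bar p}(w)}{\|\phi_z\|_1+1},\qquad\text{where }\Var_{\bar p}(w)=\bar p\cdot w^2-(\bar p\cdot w)^2 .
\end{equation}
For $\phi_z\ge1$ the Dirichlet density is log-concave. By Pr\'ekopa's theorem, a nonconstant linear function of a log-concave vector has a log-concave density.

Let $X$ have a log-concave density $f$, distribution function $F$ and standard deviation $\tau$. We use the following facts from \cite[Section 5]{LV} and \cite[Section 4]{Bob}.
\begin{enumerate}
\item[(F1)] $F$ and $1-F$ are log-concave, and $\Prb(X>\E X)\ge1/e$.
\item[(F2)] $c\min\{F,1-F\}/\tau\le f\le1/\tau$ in the interior of the support.
\item[(F3)] $\|X-\E X\|_4\le C\tau$, and $\|X\|_2\le C\,\E X$ if $X\ge0$.
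\end{enumerate}
We also use two standard properties of $\|\cdot\|_{\psi_1}$ \cite[Chapter 2]{Ver}. For centered $W$, we have $\E e^{\mu W}\le e^{\mu^2\nu^2}$ whenever $\nu\ge C\|W\|_{\psi_1}$ and $|\mu|\le1/\nu$. For independent centered $W_i$, we have $\|\sum_iW_i\|^2_{\psi_1}\le C\sum_i\|W_i\|_{\psi_1}^2$.

\section{Technical Proofs}\label{app:proofs}

\subsection*{Proof of Theorem \ref{thm:est}}

Assume $\tau>0$, since the other case is trivial. Let $f$, $F$ and $q=F^{-1}$ be the density, distribution function and quantile function of $X=p\cdot w$. By (F2), the function $\Gamma(y)=q(e^y/(1+e^y))$ is $C\tau$-Lipschitz. We may write
\[
X_{(j)}=\Gamma(\xi_j),\qquad \xi_j=\log U_{(j)}-\log(1-U_{(j)}),
\]
where the $U_{(j)}$ are uniform order statistics. R\'enyi's representation gives, with independent standard exponentials $E_i$,
\[
-\log U_{(j)}\overset d=\sum_{i=j}^N\frac{E_i}i,\qquad -\log(1-U_{(j)})\overset d=\sum_{i=N+1-j}^N\frac{E_i}i .
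\]
For $j\le K$ we have $N+1-j\ge\ba N$. Hence
\[
\|\xi_j-\E\xi_j\|_{\psi_1}\le\frac C{\sqrt j}+\frac C{\sqrt{\ba N}},\qquad
\E|\xi_j|\le2+\log\frac Nj+\log\frac1\ba .
\]

\textbf{Part (c).} Comparing $X_{(j)}$ with $\Gamma(\E\xi_j)$ and centering gives $\|X_{(j)}-\E X_{(j)}\|_{\psi_1}\le C\tau\|\xi_j-\E\xi_j\|_{\psi_1}$. For VaR, take $j=K\ge\ba N$. For CVaR, average over $j\le K$ and use $K^{-1}\sum_{j\le K}j^{-1/2}\le2K^{-1/2}$.

\textbf{Part (a).} We have $|\E X_{(j)}-\Gamma(0)|\le C\tau\E|\xi_j|$ and $K^{-1}\sum_{j\le K}\log(N/j)\le1+\log(N/K)$. So $|\E\widehat R-\Gamma(0)|\le C\tau\log(1/\ba)$ for both estimators. The inequality $|q(\beta)-\Gamma(0)|\le C\tau|\log(\beta/(1-\beta))|$ gives the same bound for $R$ and for $\E X=\int_0^1q$.

\textbf{Part (b).} If $N<2/\ba$, the claim follows from (a). Let $N\ge2/\ba$. By (F1), the map $y\mapsto q(e^y)$ is convex and $y\mapsto q(1-e^{-y})$ is concave. As in \cite{vZ}, Jensen's inequality gives
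\[
q\Big(\frac{K-1}N\Big)\le q\big(e^{-\sum_{i=K}^N1/i}\big)\le\E X_{(K)}\le q\big(1-e^{-\sum_{i=N+1-K}^N1/i}\big)\le q\Big(\frac KN\Big).
\]
The interval $[(K-1)/N,K/N]$ contains $\alpha$, and $q'\le C\tau/\ba$ on it by (F2). Thus $|\E X_{(K)}-q(\alpha)|\le C\tau/(\ba N)$, which proves (b) for VaR. Together with (c), this also gives $\|X_{(K)}-q(\alpha)\|_2\le C\tau/\sqrt{\ba N}$.

For CVaR, the concave function $\Psi(x)=x-K^{-1}\sum_i(x-p_i\cdot w)^+$ attains its maximum $\widehat R$ at $X_{(K)}$. Its derivative at $q(\alpha)$ is $1-B/K$, with $B\sim\mathrm{Bin}(N,\alpha)$, and $\|1-B/K\|_2\le2/\sqrt{\alpha N}$. By concavity and Cauchy--Schwarz,
\[
0\le\E\big[\widehat R-\Psi(q(\alpha))\big]\le\|1-B/K\|_2\,\|X_{(K)}-q(\alpha)\|_2\le\frac{C\tau}{\ba N}.
\]
Finally, $\E\Psi(q(\alpha))-R=(1-N\alpha/K)(q(\alpha)-R)$. By (a), this lies between $0$ and $C\tau\log(1/\ba)/(\alpha N)$. \qed

\subsection*{Three lemmas}

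The first lemma says that the risk functional gives each next state at least a fixed fraction of its posterior mean weight. The proof uses an integrated form of the quantile sensitivity formula \cite{Hong}.

\begin{lemma}\label{lem:mono}
There is a universal $c\in(0,1]$ such that the following holds with $\kappa=c\ba^2$. For every Dirichlet law $\phi_z\ge1$ with mean $\bar p$, every $w$, and every $h\ge0$,
\[
R^\phi_z(w+h)\ge R^\phi_z(w)+\kappa\,\bar p\cdot h .
\]
\end{lemma}

\begin{proof}
The claim is clear for constant $h$. Otherwise $Y=p\cdot h$ is positive almost surely and has a log-concave density. By (F1), $\Prb(Y>x\E Y)\ge e^{-x}\ge1-x$ for $x\in[0,1]$. So the $x$-quantile of $Y$ is at least $x\E Y$, and every event $B$ satisfies
\begin{equation}\label{eq:small}
\E[Y\mathbf 1_B]\ge\tfrac12\Prb(B)^2\,\E Y .
\end{equation}

Let $X_y=p\cdot(w+yh)$ for $y\in[0,1]$. For all but at most one $y$, it has a log-concave density $f_y$, with quantile function $q_y$ and standard deviation $\tau_y$. The tilted law $Y\,d\Prb/\E Y$ of $p$ is also log-concave. Let $\tilde f_y$ and $\tilde F_y$ be the density and distribution function of $X_y$ under the tilted law. By (F3), the tilted variance is at most
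\[
\frac{\E[Y(X_y-\E X_y)^2]}{\E Y}\le\frac{\|Y\|_2\,\|X_y-\E X_y\|_4^2}{\E Y}\le C\tau_y^2 .
\]
By \eqref{eq:small}, both $\tilde F_y(q_y(\beta))$ and $1-\tilde F_y(q_y(\beta))$ are at least $\frac12\min\{\beta,1-\beta\}^2$. Applying (F2) to both densities gives
\begin{equation}\label{eq:ratio}
\frac d{d\beta}\tilde F_y(q_y(\beta))=\frac{\tilde f_y(q_y(\beta))}{f_y(q_y(\beta))}\ge c\min\{\beta,1-\beta\}^2 .
\end{equation}

Now put
\[
I_\beta(y)=\int_0^\beta\VaR_{\beta'}(X_y)\,d\beta'=\min_{\Prb(B)=\beta}\E[X_y\mathbf 1_B].
\]
This function is concave and Lipschitz in $y$, and the minimum is attained at $B=\{X_y\le q_y(\beta)\}$. Hence $I_\beta'(y)=\E Y\cdot\tilde F_y(q_y(\beta))$ for almost every $y$. Integrating \eqref{eq:ratio} in $\beta$ and $y$ yields, for $0\le\beta_1<\beta_2<1$,
\[
\int_{\beta_1}^{\beta_2}\big(\VaR_\beta(X_1)-\VaR_\beta(X_0)\big)\,d\beta\ge c\,\E Y\int_{\beta_1}^{\beta_2}\min\{\beta,1-\beta\}^2\,d\beta .
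\]
Take $\beta_2=\alpha$ and divide by $\alpha-\beta_1$. The choice $\beta_1=0$ gives the claim for CVaR, and the limit $\beta_1\uparrow\alpha$ gives it for VaR.
\end{proof}

Let $\mathcal V_d$ be the set of $V\in[-H,H]^S$ that satisfy the true optimality equation $V(s)=\max_ap^c_{s,a}\cdot(r(s,a,\cdot)+\gamma V)$ at all but at most $d$ states.

\begin{lemma}\label{lem:data}
There is a universal $c_0\in(0,1/16]$ such that, if $H(L_d+\Phi)/n\le c_0$, the following event $\mathcal E$ has probability at least $1-\delta/2$. For every $V\in\mathcal V_d$, every $z$ and every $j\ge n$, the posterior mean $\bar p$ after $j$ observations of $z$ satisfies
\begin{equation}\label{eq:good}
|\bar p\cdot g|\le C\sqrt{vL_d/n}+2H\Phi/n,\qquad |(\bar p-p^c_z)\cdot g^2|\le v/2,
\end{equation}
where $w=r(z,\cdot)+\gamma V$, $g=w-p^c_z\cdot w$ and $v=p^c_z\cdot g^2+H$.
\end{lemma}

\begin{proof}
For a set $D$ of $d$ states and $y\in[-H,H]^D$, let $V_{D,y}$ equal $y$ on $D$ and solve the true optimality equation off $D$. By contraction, $V_{D,y}$ exists, is unique, lies in $[-H,H]^S$, and is $1$-Lipschitz in $y$ for the sup norm. Every element of $\mathcal V_d$ has this form. So $\mathcal V_d$ has a deterministic $(1/S)$-net with at most $(3S^2H)^d$ points.

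Let $\hat p_j$ be the empirical law of the first $j$ terms of the tape of $z$. Sample means form a reverse martingale. By Doob's inequality, the Chernoff bound at $j=n$ therefore holds for the supremum over $j\ge n$. We apply Bernstein's inequality in this form to the indicator of each state, and to $g'$ and $g'^2$, where $g'$ is the vector $g$ associated with a net point. By a union bound, with probability at least $1-\delta/2$,
\[
|(\hat p_j-p^c_z)\cdot f|\le C\sqrt{(p^c_z\cdot f^2)L_d/n}+C\|f\|_\infty L_d/n
\]
for all these test vectors $f$, all $z$ and all $j\ge n$. In particular, $\|\hat p_j-p^c_z\|_1\le CS\sqrt{L_d/n}$.

Given $V$, take the nearest net point. Then $\|g\|_\infty,\|g'\|_\infty\le2H$ and
\[
\|g-g'\|_\infty\le2/S,\qquad\|g^2-g'^2\|_\infty\le8H/S,\qquad p^c_z\cdot g'^2\le8v .
\]
Since $v\ge H$ and $HL_d/n\le c_0$, we also have $HL_d/n\le\sqrt{vL_d/n}$. It follows that
\[
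|\hat p_j\cdot g|\le C\sqrt{vL_d/n},\qquad
|(\hat p_j-p^c_z)\cdot g^2|\le CH\sqrt{vL_d/n}\le C\sqrt{c_0}\,v .
\]
Finally, $\bar p$ is a mixture of $\hat p_j$ and the prior mean, with weight at most $\Phi/n$ on the prior mean. Replacing $\hat p_j$ by $\bar p$ changes the two expressions by at most $2H\Phi/n$ and $4H^2\Phi/n\le4c_0v$, respectively. Taking $c_0$ small proves \eqref{eq:good}.
\end{proof}

\textbf{The reference model.} Given a set $\calD$ of pairs and a stage $u$, let $\phi^\circ_z=\phi^u_z$ for $z\in\calD$, and let $\phi^\circ_z$ be the point mass at $p^c_z$ otherwise. Write $\bar p^\circ_z$ for the mean of $\phi^\circ_z$, and set
\[
Q^\circ=Q^{\phi^\circ,*},\quad V^\circ(s)=\max_aQ^\circ(s,a),\quad w_z=w_z^{Q^\circ},\quad g_z=w_z-Q^\circ(z),\quad v_z=\bar p^\circ_z\cdot g_z^2+H .
\]
Then $R^{\phi^\circ}_z(g_z)=0$ and $H\le v_z\le5H^2$. We call a family $\phi$ \emph{good} if:
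\begin{itemize}
\item $\phi_z=\phi^u_z$ for every $z\in\calD$;
\item for every $z\notin\calD$, the law $\phi_z$ is either the point mass at $p^c_z$ or a Dirichlet law with $\|\phi_z\|_1\ge n$, and its mean satisfies \eqref{eq:good} with $g=g_z$ and $v=v_z$.
\end{itemize}
The point mass satisfies \eqref{eq:good} automatically. For $0<\theta\le1/(4H)$, define the barriers
\[
\chi_\pm(x)=x\pm\theta(H^2-x^2),\qquad Q^\pm=\chi_\pm(Q^\circ),\qquad w^\pm_z=\chi_\pm(w_z).
\]
On $[-H,H]$, the maps $\chi_\pm$ have derivative in $[1/2,3/2]$ and fix both endpoints. In what follows, upper signs go together and lower signs go together.

\begin{lemma}\label{lem:bar}
Let $\phi$ be good, with means $\bar p_z$.
\begin{enumerate}
\item If $\pm(Q-Q^\pm)\le x$ for a real number $x$, then $\pm(w^Q_z-w^\pm_z)\le\gamma x$.
\item $\Var_{\bar p_z}(w^\pm_z)\le4v_z$.
\item For $z\in\calD$, we have $\pm\big(R^\phi_z(w_z^\pm)-Q^\pm(z)\big)\le-\kappa\theta v_z+\theta H$.
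\item For $z\notin\calD$, we have
\[
\pm\big(R^\phi_z(w_z^\pm)-Q^\pm(z)\big)\le-\tfrac12\theta v_z+\theta H+C\sqrt{v_zL_d/n}+3H\Phi/n .
\]
The same bound holds with $\E\widehat R_z$ in place of $R^\phi_z$, for every sample size.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The vector $w_z=(1-\gamma)Hr(z,\cdot)+\gamma V^\circ$ is a convex combination, so $w_z^2\le(1-\gamma)H^2+\gamma(V^\circ)^2$. This rearranges to $\pm\big(r(z,\cdot)+\gamma\chi_\pm(V^\circ)-w_z^\pm\big)\le0$. Since $\chi_\pm$ is increasing, $\max_aQ^\pm(\cdot,a)=\chi_\pm(V^\circ)$. The claim follows.

2. The variance is at most $\bar p_z\cdot(w_z^\pm-Q^\pm(z))^2\le\frac94\,\bar p_z\cdot g_z^2\le\frac94\cdot\frac32v_z$.

For the remaining parts we use the exact expansion
\begin{equation}\label{eq:exp}
w^\pm_z=Q^\pm(z)+a_\pm g_z\mp\theta g_z^2,\qquad a_\pm=\chi_\pm'(Q^\circ(z))\in[1/2,3/2].
\end{equation}

3. Positive homogeneity gives $R^\phi_z(a_\pm g_z)=0$. Lemma~\ref{lem:mono} with $h=\theta g_z^2$ then gives $\pm R^\phi_z(a_\pm g_z\mp\theta g_z^2)\le-\kappa\theta(v_z-H)$.

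4. By \eqref{eq:exp}, we have $\pm(\bar p_z\cdot w^\pm_z-Q^\pm(z))\le\frac32|\bar p_z\cdot g_z|-\theta\,\bar p_z\cdot g_z^2$. By \eqref{eq:good}, the first term is at most $C\sqrt{v_zL_d/n}+3H\Phi/n$, and $\bar p_z\cdot g_z^2\ge v_z/2-H$. By Theorem~\ref{thm:est}(a), \eqref{eq:var} and part 2, both $R^\phi_z(w_z^\pm)$ and $\E\widehat R_z(w_z^\pm)$ are within $C\log(1/\ba)\sqrt{v_z/n}\le C\sqrt{v_zL_d/n}$ of $\bar p_z\cdot w^\pm_z$. For a point mass they equal it.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:model} and Proposition \ref{prop:post}}

If $H(L_d+\Phi)/n>c_0$, then $\varepsilon_d(n)\ge cH$ and the claims are trivial. Otherwise take $\theta=\sqrt{L_d/(nH)}\le1/(4H)$, and let $\phi$ be good. Maximizing over $v_z\ge0$ shows that the right sides in parts 3 and 4 of Lemma~\ref{lem:bar} are at most $b=C\sqrt{HL_d/n}+3H\Phi/n$.

Let $x=\max_z\pm(Q^{\phi,*}(z)-Q^\pm(z))$. Part 1 of that lemma and the fixed point equation give $x\le\gamma x+b$, so $x\le Hb$. Since $\|Q^\pm-Q^\circ\|_\infty\le\theta H^2$, we obtain
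\begin{equation}\label{eq:fixed}
\|Q^{\phi,*}-Q^\circ\|_\infty\le\theta H^2+Hb\le C\varepsilon_d(n)\qquad\text{for every good }\phi .
\end{equation}

For Theorem~\ref{thm:model}, take $d=0$ and $\calD=\emptyset$. Then $Q^\circ=Q^{c,*}$. On $\mathcal E$, every $\phi^t$ with $\min_zO_z(t)\ge n$ is good, and \eqref{eq:fixed} applies.

For Proposition~\ref{prop:post}, take $\calD=\{z:O_z(u)<n\}$. If the stream is $(n,d)$-settled at stage $u$, then $V^\circ\in\mathcal V_d$. If $\mathcal E$ also holds, then $\phi^\omega$ and all $\phi^t$ with $t\ge u$ are good. Apply \eqref{eq:fixed} to both. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

Let $\calG_k$ be the $\sigma$-field of everything that precedes the draws of update $k$, and let $\widehat R_{k,z}$ be the estimator used in that update.

\textbf{Proof of 1.} Put
\[
\epsilon=\sqrt{L_d/n}+\ba^{-3}\big(L'\sqrt{\bar\lambda/u}+1/u\big),\qquad\theta=\epsilon/\sqrt H .
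\]
The error is always at most $2H$. We may therefore assume that $\bar\lambda>0$ and that $\epsilon\sqrt H$ and $H\Phi/n$ are below a small universal constant. Then Lemma~\ref{lem:data} applies and $\theta\le1/(4H)$.

Take $\calD=\{z:O_z(u)<n\}$. The reference model and the barriers are then determined by the history through stage $u$. Renumber the updates in stages $2u+1,\dots,t$ as $k=1,\dots,k_*$, with iterates $Q^{(0)}=Q_{2u},\dots,Q^{(k_*)}=Q_t$. Let $B_k\in\calG_k$ be the event that the posterior used in update $k$ is good. For either choice of sign, define
\begin{gather*}
Y_k(z)=\pm\big(\widehat R_{k,z}(w^\pm_z)-Q^\pm(z)\big),\qquad
W_k(z)=\big(Y_k(z)-\E[Y_k(z)\mid\calG_k]\big)\mathbf 1_{B_k},\\
Z_0(z)=0,\qquad Z_k(z)=(1-\lambda_k)Z_{k-1}(z)+\lambda_kW_k(z).
\end{gather*}

\emph{Step 1: the noise.} Combine Theorem~\ref{thm:est}(c), \eqref{eq:size}, \eqref{eq:var} and part 2 of Lemma~\ref{lem:bar}. With $\nu_z=C\sqrt{v_z/(\ba u)}$, they give
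\[
\E[e^{\mu W_k(z)}\mid\calG_k]\le e^{\mu^2\nu_z^2}\qquad\text{for }|\mu|\le1/\nu_z .
\]
Let $M_k=\exp\big(Z_k(z)/(\nu_z\sqrt{\bar\lambda})\big)$. Since $\lambda_k\le\bar\lambda\le1$, this bound and the weighted AM--GM inequality yield
\[
\E[M_k\mid\calG_k]\le M_{k-1}^{1-\lambda_k}e^{\lambda_k}\le M_{k-1}+e\lambda_k .
\]
So $M_k+e\sum_{k<j\le k_*}\lambda_j$ is a nonnegative supermartingale that starts at $1+e\Lambda$. Apply the maximal inequality and a union bound over pairs and signs. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:noise}
Z_k(z)\le\eta\sqrt{v_z}\quad\text{for all $k$, all $z$ and both signs},\qquad\text{where }\eta=CL'\sqrt{\bar\lambda/(\ba u)} .
\end{equation}
By our reduction, $\eta\le C\epsilon\le1$. From now on suppose that \eqref{eq:noise} and $\mathcal E$ hold and that the stream is $(n,d)$-settled at stage $u$. Then every $B_k$ occurs.

\emph{Step 2: the drift.} If $z\in\calD$, its sample size is at least $u$ in all the updates considered. By Theorem~\ref{thm:est}(b), the bias of $\widehat R_{k,z}(w_z^\pm)$ is then at most $C\sqrt{v_z}/(\ba^2u)$. Set $\kappa_z=\kappa$ on $\calD$ and $\kappa_z=1/2$ off $\calD$. In both cases, Lemma~\ref{lem:bar} and the definition of $\epsilon$ give
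\[
\E[Y_k(z)\mid\calG_k]+\eta\sqrt{v_z}\le-\theta\kappa_zv_z+C\epsilon\sqrt{\kappa_zv_z}+\theta H+3H\Phi/n .
\]
The first two terms on the right sum to at most $C\epsilon^2/\theta$. Hence
\begin{equation}\label{eq:drift}
Y_k(z)\le W_k(z)+b-\eta\sqrt{v_z},\qquad\text{where }b=C\epsilon\sqrt H+3H\Phi/n .
\end{equation}

\emph{Step 3: comparison.} Let $\Delta_k=\pm(Q^{(k)}-Q^\pm)$. Define $x_0=5H$ and $x_k=(1-\lambda_k/H)x_{k-1}+\lambda_kb$. We claim that
\begin{equation}\label{eq:ind}
\Delta_k(z)\le x_k+Z_k(z)-\eta\sqrt{v_z}\qquad\text{for all $k$ and $z$}.
\end{equation}
For $k=0$ this holds because $\Delta_0\le2H$ and $\eta\sqrt{v_z}\le\sqrt5H$. If it holds at $k-1$, then $\Delta_{k-1}\le x_{k-1}$ by \eqref{eq:noise}. The estimator is monotone and commutes with adding a constant, so part 1 of Lemma~\ref{lem:bar} gives
\[
\Delta_k(z)\le(1-\lambda_k)\Delta_{k-1}(z)+\lambda_k\big(\gamma x_{k-1}+Y_k(z)\big).
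\]
Substituting the induction hypothesis and \eqref{eq:drift} proves \eqref{eq:ind}.

By \eqref{eq:noise} and \eqref{eq:ind}, we have $\Delta_{k_*}\le x_{k_*}\le Hb+5He^{-\Lambda/H}$ for both signs. Therefore
\[
\|Q_t-Q^\circ\|_\infty\le\theta H^2+Hb+5He^{-\Lambda/H}\le C\big(H^{3/2}\epsilon+H^2\Phi/n+He^{-\Lambda/H}\big).
\]
Since $\phi^\omega$ is good, \eqref{eq:fixed} bounds $\|Q^\circ-Q^{\omega,*}\|_\infty$. This proves \eqref{eq:main}.

Suppose now that the pairs in every batch are fixed in advance. Then $\calD$ is deterministic, and $V^\circ$ depends only on the tapes of the pairs in $\calD$. Condition on those tapes. The proof above needs \eqref{eq:good} only for the single vector $V^\circ$ and for $z\notin\calD$. The proof of Lemma~\ref{lem:data} with a one-point net supplies this with $L_0$ in place of $L_d$.

\textbf{Proof of 2.} There are countably many possible families $\phi^\omega$. So $Q^{\omega,*}$ takes values in a deterministic countable set $\mathcal Q$. For fixed $Q\in\mathcal Q$ and an update $k$ in stage $t$, put
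\[
\overline{\mathcal T}_tQ(z)=\E[\widehat R_{k,z}(w^Q_z)\mid\calG_k],\qquad
\Xi_k(Q)=\max_z\big|\widehat R_{k,z}(w^Q_z)-\overline{\mathcal T}_tQ(z)\big| .
\]
The conditional mean depends on $k$ only through $t$. By Theorem~\ref{thm:est}(c), \eqref{eq:size} and \eqref{eq:var}, we have $\E\,\Xi_k(Q)^4\le CSAH^4/(\ba t)^2$.

We claim that $b_t=\|\overline{\mathcal T}_tQ^{\omega,*}-Q^{\omega,*}\|_\infty$ tends to zero almost surely. At a finitely observed pair, $\phi^t_z=\phi^\omega_z$ eventually and $N_z(t)\to\infty$, so Theorem~\ref{thm:est}(b) applies. At an infinitely observed pair, the posterior mean tends to $p^c_z$ by the strong law for its tape. The variance \eqref{eq:var} tends to zero there, so Theorem~\ref{thm:est}(a) applies. This proves the claim.

For every outcome of the draws, the estimated Bellman operator is a $\gamma$-contraction. The error $y_k$ after update $k$ therefore satisfies
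\[
y_k\le(1-\lambda_k/H)y_{k-1}+\lambda_k\big(b_t+\Xi_k(Q^{\omega,*})\big).
\]
Let $\Pi_t$ be the product of $1-\lambda_k/H$ over the updates of stage $t$. Iterating over that stage gives
\[
\|Q_t-Q^{\omega,*}\|_\infty\le\Pi_t\|Q_{t-1}-Q^{\omega,*}\|_\infty+(1-\Pi_t)H\big(b_t+\overline\Xi_t(Q^{\omega,*})\big),
\]
where $\overline\Xi_t$ is a convex combination, with deterministic weights, of the $\Xi_k$ in stage $t$. Jensen's inequality gives $\sum_t\E\,\overline\Xi_t(Q)^4<\infty$. So almost surely $\overline\Xi_t(Q)\to0$ for all $Q\in\mathcal Q$ simultaneously. Finally, $\sum_k\lambda_k=\infty$ implies $\prod_{t\ge t_0}\Pi_t=0$ for every $t_0$, and the error tends to zero. \qed

\subsection*{Proof of Corollary \ref{cor}}

The rates are nonincreasing. Hence $\bar\lambda\le4H\log(et)/t$ and $\min\{t/2,H\log(et)\}\le\Lambda\le t/2$. It follows that $L'\le C\log(SAt/\delta)$ and $He^{-\Lambda/H}\le2H^2/t$. Substitute these bounds into \eqref{eq:main}. \qed

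\subsection*{Proof of Theorem \ref{thm:lower}}

It suffices to prove the bounds $c\min\{H,\sqrt{H^3(1+d)/n}\}$ and $c\min\{H,H^2S/n\}$ separately. Since $\alpha\le1/2$, both risk functionals are at most the median.

\textbf{The first term for $d\ge1$.} Use Example 1 with
\[
J=\min\{d,\lfloor S/12\rfloor\}\ge d/24,\qquad\nu=\frac n{JH},\qquad\epsilon=\tfrac14\min\{1,\nu^{-1/2}\}.
\]
The stream is $(n,d)$-settled at every stage.

\emph{Step 1: the target.} Let $x=J^{-1}\sum_ib_i\sigma_i$. Given that action $a_1$ leaves the hub, it reaches an observed leaf with probability $\pi=(1+\epsilon x)/2$. Under $\phi^\omega$, sinks have value $0$ and observed leaves have value $H$. The prior is exchangeable, so all abandoned leaves have a common value $y$. Together with $v=Q^{\omega,*}(o,a_1)$, it forms the fixed point of the monotone contraction
\[
(v,y)\mapsto\big(\gamma^2v+\gamma(1-\gamma)(\pi H+(1-\pi)y),\ \mathcal R(v,y)\big)
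\]
on $[0,H]^2$. Here $\mathcal R$ is the Bellman update at an abandoned leaf. By exchangeability, it depends on neither $b$ nor $\sigma$.

The random variable inside $\mathcal R$ is nonnegative and has mean at most $(2J+1)H/S\le H/4$. Markov's inequality therefore gives $y\le H/2$. The map above is continuous and nondecreasing in $x\in[-1,1]$, and so is its fixed point. Thus
\[
v=G(x):=\frac\gamma{1+\gamma}\big(\pi H+(1-\pi)y(x)\big)
\]
is continuous in $x$. Since $y(\cdot)$ is nondecreasing and at most $H/2$, for $x'>x$ we have
\[
G(x')-G(x)\ge\frac13\cdot\frac{\epsilon(x'-x)}2\cdot\frac H2 .
\]
Project $\widehat Q(o,a_1)$ onto $G([-1,1])$ and apply $G^{-1}$. This defines an estimator $\hat x\in[-1,1]$ with
\begin{equation}\label{eq:red}
\|\widehat Q-Q^{\omega,*}\|_\infty\ge\epsilon H|\hat x-x|/12 .
\end{equation}

\emph{Step 2: the hub data.} Draw $b$ uniformly, and let $\mathcal X$ denote the first $n$ observations of $(o,a_1)$. Let $\Delta_i$ be the number of transitions to $(i,1)$ minus the number to $(i,-1)$. The likelihood factorizes over $i$. So the $b_i$ are independent given $\mathcal X$, with means $\mu_i=\tanh(\Delta_i\operatorname{artanh}\epsilon)$. Since $\E\Delta_i^2\le\nu+\nu^2\epsilon^2$ and $\nu\epsilon^2\le1/16$,
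\[
\E\mu_i^2\le4\epsilon^2(\nu+\nu^2\epsilon^2)\le1/2 .
\]

\emph{Step 3: the rule.} For $\zeta\in\{-1,1\}$, the rule indexed by $(b,\zeta)$ draws the $\sigma_i$ independently, with
\[
\Prb(\sigma_i=1\mid b,\zeta,\mathcal X)=\frac12+\frac\zeta4(b_i-\mu_i).
\]
Draw $\zeta$ uniformly and independently of $(b,\mathcal X)$. Averaging over $b$ shows that $\sigma$ is uniform on $\{-1,1\}^J$ given $(\mathcal X,\zeta)$. The observations through stage $t$ are a function of $(\mathcal X,\sigma)$, so they are independent of $\zeta$. Consequently
\[
\E[\zeta\hat x]=0,\qquad\text{whereas}\qquad
\E[\zeta x]=\frac1{2J}\sum_i\E[b_i(b_i-\mu_i)]=\frac1{2J}\sum_i(1-\E\mu_i^2)\ge\frac14 .
\]
Hence $\E|x-\hat x|\ge1/4$. Since $|x-\hat x|\le2$, it follows that $\Prb(|x-\hat x|\ge1/8)\ge1/16$. This inequality must then hold for some fixed $(b,\zeta)$. For that MDP and rule, \eqref{eq:red} shows that with probability at least $1/16$ the error is at least
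\[
\epsilon H/96\ge c\min\{H,\sqrt{H^3(1+d)/n}\}.
\]

\textbf{The first term for $d=0$.} This is the classical two-point bound (compare \cite{AMK}). In Example 1 take $J=1$, with $\nu$ and $\epsilon$ as above. Turn $(1,-1)$ into a sink and abandon nothing. Then \eqref{eq:red} holds with $x=b_1$ and $y=0$. By Step 2, $\E[(b_1-\mu_1)(x-\hat x)]=1-\E\mu_1^2\ge1/2$. Since $|b_1-\mu_1|\le2$, we again have $\E|x-\hat x|\ge1/4$, and we conclude as before.

\textbf{The second term.} Both streams in Example 2 are $(n,0)$-settled, and they agree through stage $t$. The value of the leaf is $H$ under the first rule. Under the second it solves $y=\beta(1+\gamma y)$, where $\beta=\rho(1-B)$ and $B\sim\mathrm{Beta}(S-1,n+1)$.

The mean of $B$ is $(S-1)/(n+S)$, and its standard deviation is at most $(S-1)^{-1/2}$ times its mean. A median lies within one standard deviation of the mean. Hence $1-\beta\ge(S-1)/(2(n+S))$, and
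\[
H-y=\frac{H(1-\beta)}{1-\gamma\beta}\ge\frac12\min\{H,H^2(1-\beta)\}\ge c\min\{H,H^2S/n\}.
\]
The estimator has the same law under both rules. Under one of them, its error is at least $(H-y)/2$ with probability at least $1/2$. \qed

\end{document}
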